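# A Critical Hölder Constant for Finite-Horizon Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning on a cube of diameter one, with rewards and transitions that are Hölder continuous with constant $L$. We prove three results. First, we give a regret lower bound for all algorithms that is explicit in $L$, the horizon $H$, the number of actions $A$ and the number of steps $T$. Second, we give a tractable algorithm that matches it up to a factor $\ln^3T$ once $T$ is polynomially large. The optimal regret has a phase transition at $L=2$. For Lipschitz problems on $[0,1]$ it is $A^{1/3}T^{2/3}$ times $1$, $H^{1/3}$ or $H^{2/3}$, according as $L$ is below, equal to or above $2$. In higher dimensions the exponent at $L=2$ depends on the norm. Third, we determine the smallest discretization error attainable with $n$ cells, up to logarithms. At $L=2$ the uniform grid misses it by a power of $H$.

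## I. Introduction

A learner in a continuous state space usually merges nearby states and runs a tabular method on the result. Ortner and Ryabko [2] analyzed this approach for the average reward, with Hölder rewards and with transitions that are Hölder in the $L^1$ norm. Their work was refined in [3] and made tractable in [4].

Gampa, Kondamudi and Lakshmanan [1] treated the finite-horizon version by running UCBVI [5] on a uniform grid. For Lipschitz problems on $[0,1]$ they state an upper bound of order $L^2H^2AT^{2/3}$, assuming unbiased transition estimates. They also state a lower bound $L\sqrt{HA}\,T^{2/3}$ for algorithms that discretize. They ask for a lower bound without this restriction, and for a better dependence on $A$, $L$ and $H$.

Later work on Lipschitz problems settled the exponent of the number of episodes $K=T/H$. Q-learning attains $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ in dimension $d$ [6], [7], and the lower bound in [7], for step-dependent models, is $\tilde\Omega(HK^{(d+1)/(d+2)})$. Kernel methods attain $\tilde O(H^2K^{2d/(2d+1)})$ for stationary transitions [8], and $\tilde O(H^{(d+3)/(d+2)}K^{2d/(2d+1)})$ for kernels that contract the Wasserstein distance [9]. These upper bounds suppress the Lipschitz constant of $Q^*$. That constant can be of order $LH$ in the model of [1], and exponential in $H$ under Wasserstein continuity [10].

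We determine the joint dependence on $T$, $A$, $L$ and $H$ in the model of [1]. For fixed $L\ge1$, Hölder exponent $\alpha$ and polynomially large $T$, the minimax regret is
$$\tilde\Theta\Big(\big(H^{\kappa}A^{\alpha}T^{d+\alpha}\big)^{1/(d+2\alpha)}\Big),$$
with $\kappa$ as follows.

| Norm, scaled to diameter one | $L<2$ | $L=2$ | $L>2$ |
|---|---|---|---|
| $\ell_q$ with $q<\infty$, or $d=1$ | $0$ | $d+\alpha-d\alpha$ | $d+\alpha$ |
| $\ell_\infty$ with $d\ge2$ (and $A\ge 3$) | $0$ | $d+\alpha/2$ | $d+\alpha$ |

Our bounds are uniform in $L$, so they also describe the passage between the columns. The lower bound holds with known rewards. The upper bound needs neither known rewards nor unbiased estimates.

The contrast between the outer columns reflects the classical fact that mixing shortens the effective horizon (see [11]). The middle column is the main finding. At $L=2$ the value function can have span of order $H$, but then a good policy must spend most of its time in a thin part of the cube. Discretization errors can be weighted by the visited states, as in [12]. We show that the Hölder condition alone determines where this weight lies, so the mesh can be fixed in advance. The size of the thin part depends on whether the cube contains an equilateral triangle of side one, which is why the norm matters.

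## II. Terminology and Problem Definition

The state space is $S=[0,1]^d$ with the norm $|x|=d^{-1/q}\|x\|_q$, $1\le q\le\infty$, so $S$ has diameter one. We speak of the *face case* if $q=\infty$ and $d\ge2$, and of the *corner case* otherwise. There are $A\ge2$ actions, and $A\ge3$ in the face case.

Action $a$ in state $x$ gives a reward in $[0,1]$ with mean $r(x,a)$ and a next state with law $p(\cdot|x,a)$. Both are observed, and neither law depends on the step. Fix $L\ge1$ and $\alpha\in(0,1]$. The assumptions are those of [1], [2].

**Assumption 1.** $|r(x,a)-r(x',a)|\le L|x-x'|^\alpha$ for all $x,x',a$.

**Assumption 2.** $\|p(\cdot|x,a)-p(\cdot|x',a)\|_1\le L|x-x'|^\alpha$ for all $x,x',a$.

There are $K$ episodes of $H\ge2$ steps, with arbitrary initial states $x_{k,1}$, and $T=KH$. Let $V_h^\pi$, $V_h^*$ and $Q_h^*$ be the usual value functions from step $h$, equal to zero at step $H+1$. If $\pi_k$ is the strategy used in episode $k$, then
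$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1})\big).$$
Put $\Delta_h(x,a)=V^*_h(x)-Q^*_h(x,a)$. For any strategy, including a history-dependent one, the expected regret of an episode is $\mathbb E\sum_h\Delta_h(x_h,a_h)$.

For a finite Borel partition $\mathcal P$ of $S$, the *discretization error* per episode is
$$\mathrm{Err}(\mathcal P)=\sup\,\inf_\pi\ \mathbb E\big[V_1^*(x_1)-V_1^\pi(x_1)\big].$$
The supremum is over MDPs satisfying the assumptions and over laws of $x_1$. The infimum is over policies that, at each step, are constant on every cell.

We write $P_{x,a}f$ and $\mathrm{Var}_{x,a}f$ for the mean and variance of $f$ under $p(\cdot|x,a)$, and $\mathrm{sp}(f)=\sup f-\inf f$. Total variation distance is half the $L^1$ distance. Positive constants $c,C,c_0,\dots$ depend only on $d,\alpha,q$.

The results use the parameters
$$\lambda=L/2,\qquad B=\min\Big\{H,\frac1{(1-\lambda)_+}\Big\},\qquad \sigma=(1-1/\lambda)_+,$$
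$$\begin{aligned}s&=\max\{\sigma,B^{-1}\},& v&=s^d&&\text{(corner case)},\\ s&=\max\{\sigma,B^{-1/2}\},& v&=s&&\text{(face case)}.\end{aligned}$$
Here $B$ is an effective horizon, and $s$ and $v$ are the width and volume of the thin part of the cube. Note that $B\ge2$, $\lambda\ge1-1/B$ and $1/B\le s\le1$. Define
$$\varepsilon_T=\Big(\frac{AvL^{d/\alpha}}{BT}\Big)^{\frac{\alpha}{d+2\alpha}},\qquad \mathcal R=\varepsilon_TBT=(Av)^{\frac\alpha{d+2\alpha}}L^{\frac d{d+2\alpha}}(BT)^{\frac{d+\alpha}{d+2\alpha}}.\tag{1}$$
The regret bounds assume that
$$\varepsilon_T\le c_0H^{-4}\tag{2}$$
for a sufficiently small $c_0$. This holds whenever $T\ge CAL^{d/\alpha}H^{8+4d/\alpha}$.

We record two standard facts. The Bellman operator is the same at every step, is monotone and commutes with adding constants. Hence
$$V^*_{h+1}\le V_h^*\le V^*_{h+1}+1.\tag{3}$$
Also, each $V_h^*$ is continuous, and $B_h=\mathrm{sp}(V_h^*)$ satisfies $B_h\le\min\{H,1+\lambda B_{h+1}\}$. Hence $B_h\le B$.

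## III. Algorithm

The algorithm is optimistic value iteration on cells, as in [1]. We change the mesh and the backup. Throughout, $0<\varepsilon\le c_0H^{-4}$.

### A. Mesh

Define the depth and the weight of a state by
$$\tau(x)=1-\max_{y\in S}|x-y|,\qquad \omega(x)=1+\tau(x)/s\le1+B.$$
For each integer $j\ge0$, cut the layer $\{2^j\le\omega<2^{j+1}\}$ by a cubic grid of side $\varrho_j=(2^j\varepsilon/L)^{1/\alpha}$. The nonempty pieces are the cells of the *graded mesh* $\mathcal P_\varepsilon$. Let $I(x)$ be the cell containing $x$. For a cell $I$ in layer $j$ put $\varepsilon_I=2^j\varepsilon$. Then
$$L|x-x'|^\alpha\le\varepsilon_I\le\varepsilon\,\omega(x)\qquad(x,x'\in I).\tag{4}$$

**Lemma 1.** The mesh $\mathcal P_\varepsilon$ has at most $Cv(L/\varepsilon)^{d/\alpha}\ln(2B)$ cells.

*Proof.* There are at most $C\ln(2B)$ nonempty layers. We have $\varrho_j\ge2^j\varrho_0$ and $\varrho_0\le\varepsilon\le s$. Put $t_i=\min\{x_i,1-x_i\}$.

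In the corner case $\tau(x)\ge c\max_it_i$. So layer $j$ lies in $2^d$ cubes of side $C2^js$, and it meets at most $C(s/\varrho_0)^d$ grid cubes.

In the face case $\tau(x)=\min_it_i$. So layer $j$ lies in $2d$ slabs of thickness $2^{j+1}s$, and it meets at most $Cs\varrho_0^{-d}$ grid cubes. ∎

### B. Backup and Bonus

For each pair $(I,a)$, pool the transitions from all steps and group them, in order of arrival, into *batches* of sizes $1,2,4,\dots$. For a completed batch $b=(x_i,r_i,x_i')_{i\le N}$ of $(I,a)$, let
$$\mathcal W_b=\Big\{w:\ 0\le w_i\le\frac{1+2\varepsilon_I}N,\ \sum_iw_i=1\Big\},\qquad \Psi_w(V)=\frac1\varepsilon\ln\sum_{i=1}^Nw_i\,e^{\varepsilon(r_i+V(x'_i))}.$$

**Algorithm 1.** Set $\varepsilon=\varepsilon_T$, $\iota=5\ln T$ and $Q^0_h\equiv H$, and use the mesh $\mathcal P_\varepsilon$. In episode $k$:

1. Set $V^k_{H+1}=0$. For $h=H,\dots,1$ and each $(I,a)$, take the last completed batch $b$ of $(I,a)$, of size $N$, and set
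$$Q_h^k(I,a)=\min\Big\{Q_h^{k-1}(I,a),\ \min_{w\in\mathcal W_b}\Psi_w(V^k_{h+1})+\frac{4\iota}{\varepsilon N}\Big\}.$$
If there is no such batch, keep the value $H$. Set $V_h^k(x)=\max_aQ_h^k(I(x),a)$.
2. Follow the greedy policy $\pi_k$ and record the transitions.

The minimizing $w$ fills the weights from the smallest target $r_i+V(x_i')$ upwards, so it is found by sorting. Planning takes $O(HT\log T)$ arithmetic operations per episode.

This minimization trims the largest targets. Those targets may come from other points of the cell, and the optimistic values may have a much larger span than $V^*$. Trimming makes the cost of aggregation proportional to the true span.

The monotone update is from [5], and doubling batches are used in [13]. A bonus of order $1/N$ with approximate optimism appears in [14]. The exponential backup is that of risk-sensitive control [15].

## IV. Results

### A. Bounding the Time Spent at Depth

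Let $g(x,y)=(1-\lambda|x-y|^\alpha)_+$. By Assumption 2, the common part of $p(\cdot|x,a)$ and $p(\cdot|y,a)$ has mass at least $g(x,y)$. Put
$$G(x,y,z)=g(y,z)+g(x,y)\,g(x,z).$$

**Lemma 2.** For all $x,y,z\in S$ we have $\omega(x)\le C\,(1+B\,G(x,y,z))$.

*Proof.* Concavity gives $|x-y|^\alpha\le1-\alpha(1-|x-y|)$. Hence, for any two points,
$$g(x,y)\ge\alpha(1-|x-y|)-\sigma.\tag{5}$$
Write $\tau=\tau(x)$. If $\tau\le2s/\alpha$, then $\omega(x)\le C$. Otherwise, since $\sigma\le s$, both $g(x,y)$ and $g(x,z)$ are at least $\alpha\tau/2$.

In the face case $B\ge s^{-2}$, so $BG\ge(\alpha\tau/(2s))^2\ge\alpha\tau/(2s)$.

In the corner case only opposite corners are at distance one, so no three points are pairwise at distance one. By compactness there is $c_1>0$ such that every triple has a side of length at most $1-c_1$. If $s>\alpha c_1/2$, then $\omega\le C$. Otherwise (5) gives $g\ge\alpha c_1/2$ on that side. Whichever side it is, $G\ge c\tau$, and so $BG\ge c\tau/s$. ∎

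The next lemma is the central step. It controls
$$\beta_h(x)=\varepsilon\,\omega(x)\,(2+B_{h+1}),$$
which measures the error of merging $x$ with its cell at step $h$.

**Lemma 3.** Start any strategy from any state at any step $h_0$, and let $\rho=\mathbb E\sum_{h\ge h_0}\Delta_h(x_h,a_h)$. Then
$$\mathbb E\sum_{h\ge h_0}\Big(\beta_h(x_h)+\varepsilon\,\mathrm{Var}_{x_h,a_h}V^*_{h+1}\Big)\le C\varepsilon B\ln(2B)\,(H+\rho).$$

*Proof.* Let $W_h=V_h^*-\min V_h^*\in[0,B]$ and $\mu_h=P_{x_h,a_h}W_{h+1}$. By (3),
$$W_h(x_h)\le\mu_h+1+\Delta_h(x_h,a_h).$$
Let $\phi$ be smooth, convex and increasing on $[0,B]$, with $\phi(0)=0$. Since $W_{H+1}=0$, shifting the index gives
$$\begin{aligned}\mathbb E\sum_h\big[P_{x_h,a_h}\phi(W_{h+1})-\phi(\mu_h)\big]&\le\mathbb E\sum_h\big[\phi(W_h(x_h))-\phi(\mu_h)\big]\\&\le\phi'(B)(H+\rho).\end{aligned}\tag{6}$$
The choice $\phi(u)=u^2$ is the total variance argument of [5], and it bounds the variance terms. For the other terms take $\phi(u)=(1+u)\ln(1+u)$.

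Fix $h$, and abbreviate $(x,a)=(x_h,a_h)$, $W=W_{h+1}$, $B'=B_{h+1}$, $\mu=\mu_h$ and $\Delta=\Delta_h(x,a)$. Let $y$ maximize and $z$ minimize $V_h^*$, and let $a^+$ be optimal at $y$. By (3),
$$P_{y,a^+}W\ge B'-1,\qquad P_{z,a'}W\le1\quad\text{for every action }a'.$$
For any $x'$, the laws $p(\cdot|x',a^+)$ and $p(\cdot|y,a^+)$ are within total variation $1-g(x',y)$. Therefore $P_{x',a^+}W\ge B'g(x',y)-1$. Apply this at $x'=z$ and at $x'=x$, and use $P_{x,a^+}W\le\mu+1+\Delta$. We get
$$B'g(y,z)\le2,\qquad B'g(x,y)\le\mu+2+\Delta.\tag{7}$$

Let $J=P_{x,a}\phi(W)-\phi(\mu)$. Then $J=P_{x,a}\Phi$, where
$$\Phi=(1+W)\ln\frac{1+W}{1+\mu}-W+\mu\ \ge0.$$
Since $u\ln u\ge-1/2$, we also have $\Phi\ge(1+\mu)/2-(1+W)$. Integrate $\Phi$ only against the common part of $p(\cdot|x,a)$ and $p(\cdot|z,a)$. This gives
$$J\ge\tfrac12g(x,z)\mu-P_{z,a}(1+W)\ge\tfrac12g(x,z)\mu-2.$$
Together with (7), this yields $B'G(x,y,z)\le2J+8+\Delta$. By Lemma 2 and $G\le2$,
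$$(2+B')\,\omega(x)\le CB\,(1+B'G)\le CB\,(1+J+\Delta).$$
Sum over $h$ and apply (6) with $\phi'(B)\le C\ln(2B)$. ∎

### B. Bounding the Discretization Error

**Theorem 1.** We have $\mathrm{Err}(\mathcal P_\varepsilon)\le C\varepsilon BH\ln(2B)$. Consequently, for all $n$ large enough in terms of $H$ and $L$, some partition into at most $n$ cells has error at most
$$CLBH\,(v/n)^{\alpha/d}\ln^2(2B).$$

*Proof.* Choose one point in each cell, and at step $h$ use an action that is optimal at that point. By (4), each $Q^*_h(\cdot,a)$ varies by at most $\varepsilon_I(1+B_{h+1}/2)$ on $I$. So this policy has $\Delta_h(x_h,a_h)\le\beta_h(x_h)$. By Lemma 3, its loss $\rho$ satisfies $\rho\le C\varepsilon B\ln(2B)(H+\rho)$. The coefficient of $\rho$ on the right is at most $1/2$ when $c_0$ is small, which proves the first claim. For the second, take $\varepsilon=CL(v\ln(2B)/n)^{\alpha/d}$ in Lemma 1. ∎

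## V. Upper Bound on Regret

**Theorem 2.** Under Assumptions 1 and 2 and condition (2), Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le C\,\mathcal R\ln^3T.$$

*Proof.* Let $n=|\mathcal P_\varepsilon|$ and $\gamma=1+1/H$. By Lemma 1, (1) and (2),
$$nA\le C\varepsilon^2BT\ln(2B)\le T,\qquad 1+2\varepsilon_I\le\gamma,\qquad e^{\varepsilon(H+2)}\le\gamma.\tag{8}$$
Fix an optimal policy. Let $U_h$ be its value function when the reward at each step $h'$ is reduced by $5\beta_{h'}(x)$. By Lemma 3,
$$0\le V_h^*-U_h\le\zeta:=C\varepsilon BH\ln(2B)\le1.$$
Thus $\mathrm{sp}(U_{h+1})\le B_{h+1}+1$. Put $Q^U_h(x,a)=r(x,a)+P_{x,a}U_{h+1}$. By (4), $Q_h^U(\cdot,a)$ varies by at most $\beta_h(x)$ on $I(x)$.

*Step 1: concentration for $U$.* We claim that with probability at least $1-1/T$,
$$-5\beta_h(x)-\frac{4\iota}{\varepsilon N}\le\Psi_w(U_{h+1})-Q^U_h(x,a)\le C\Big(\beta_h(x)+\varepsilon\mathrm{Var}_{x,a}V^*_{h+1}+\frac\iota{\varepsilon N}\Big)\tag{9}$$
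for every completed batch $b$ of every $(I,a)$, and all $h$, $x\in I$ and $w\in\mathcal W_b$.

The variables $Z_i=\varepsilon(r_i+U_{h+1}(x_i')-Q_h^U(x_i,a))$ are martingale differences with $|Z_i|\le1/2$. On $[-1/2,1/2]$ the function $\exp(-(e^z-1)/2)$ is concave, and $\exp(e^z-1)\le1+z+Cz^2$. These two facts give two exponential supermartingales. By Markov's inequality, outside an event of probability $2e^{-\iota}$,
$$-2\iota\le\sum_i(e^{Z_i}-1)\le\iota+C\sum_i\mathbb E[Z_i^2\mid\text{past}].$$
There are at most $T^3$ choices of a batch and a step, so a union bound covers them all.

We have $\mathbb E[Z_i^2\mid\text{past}]\le3\varepsilon^2(2+\mathrm{Var}_{x_i,a}V^*_{h+1})$. Also
$$\mathrm{Var}_{x_i,a}V^*_{h+1}\le\mathrm{Var}_{x,a}V^*_{h+1}+\varepsilon_IB_{h+1}^2,\qquad \varepsilon(2+\varepsilon_IB_{h+1}^2)\le2\beta_h(x).$$
It follows that
$$-\frac{4\iota}{\varepsilon N}\le\frac1\varepsilon\ln\Big(\frac1N\sum_ie^{Z_i}\Big)\le C\Big(\beta_h(x)+\varepsilon\mathrm{Var}_{x,a}V^*_{h+1}+\frac\iota{\varepsilon N}\Big).$$
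The left inequality uses $\ln(1-u)\ge-2u$ for $u\le 1/2$ when $N\ge4\iota$, and $Z_i\ge-1/2$ otherwise.

Replacing $Q^U_h(x_i,a)$ by $Q^U_h(x,a)$ changes the middle expression by at most $\beta_h(x)$. Next, $w$ is within total variation $2\varepsilon_I$ of the uniform weights, and the targets $r_i+U_{h+1}(x_i')$ lie in an interval of length $B_{h+1}+2$. So passing from uniform weights to $w$ changes $\Psi$ by at most
$$2\varepsilon_I\big(e^{\varepsilon(B_{h+1}+2)}-1\big)/\varepsilon\le4\beta_h(x).$$
This proves (9).

Each $\Psi_w$ is monotone. On the event (9), induction on $k$ and backwards on $h$ therefore gives $Q^k_h(I(x),a)\ge Q^U_h(x,a)-5\beta_h(x)$. Hence
$$f^k_h:=V_h^k-U_h\in[0,H+1].$$

*Step 2: one union bound for all batches.* A separate union bound over value functions for each batch would produce a term of order $n^2$. We instead pay once for the whole sequence of value functions.

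Let $\Lambda$ consist of the numbers $\gamma^j/T$, $j\ge0$, up to and including the first one that is at least $H+1$. Then $|\Lambda|\le CH\iota$ and $\max\Lambda\le3H$. Let $\lceil\cdot\rceil_\Lambda$ denote rounding up to $\Lambda$. On the event (9), define for $x\in I$
$$\tilde f_h^k(x)=\Big(\sup_IU_h-U_h(x)\Big)+\Big\lceil V_h^k(x)-\sup_IU_h\Big\rceil_\Lambda.$$
Then $f_h^k\le\tilde f_h^k\le\gamma f_h^k+1/T$. For each $(I,h)$, the rounded term is constant on $I$ and nonincreasing in $k$. So the array $(\tilde f^k_h)_{k\le K,\,2\le h\le H+1}$ belongs to a deterministic family of at most $(K+1)^{nH|\Lambda|}$ arrays.

A *plan* consists of an array from this family and, for each of the at most $nA(1+\log_2T)$ possible batches, a test function. The test function is either $0$ or $\tilde f_h^k\wedge t$ for some $k$, $h$ and $t\in\Lambda$. The logarithm of the number of plans is at most $CnAH^2\iota^2$.

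Fix a plan, and number all transitions $u=1,\dots,T$. Let $F_u$ be the test function of the batch that receives transition $u$. It is determined before the next state $x_u'$ is drawn. Since $0\le F_u/(3H^2)\le1/H$, and $e^z\le1+\gamma z$ on $[0,1/H]$,
$$\mathbb E\exp\Big(\frac1{3H^2}\sum_u\big[F_u(x'_u)-\gamma P_{x_u,a_u}F_u\big]\Big)\le1.$$
So with probability at least $1-1/T$, the sum is at most $CnAH^4\iota^2$ for all plans at once. Call the intersection of this event with (9) the *good event*.

For a completed batch $b$ of size $N_b$, let $\xi_b\ge0$ be the maximum of
$$\frac1{N_b}\sum_{i\in b}\big[F(x_i')-\gamma P_{x_i,a}F\big]$$
over the test functions $F$ of the realized array. Consider the plan that assigns a maximizer to each completed batch and $0$ to the others. On the good event it gives
$$\sum_bN_b\,\xi_b\le CnAH^4\iota^2.\tag{10}$$

*Step 3: trimming.* Work on the good event. Fix a completed batch $b$ of $(I,a)$, of size $N$, a point $x\in I$, and $f=f^k_{h+1}$. Choose $w\in\mathcal W_b$ by filling the weights in increasing order of $f(x_i')$, and let $t$ be the last value that receives weight. Then
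$$\sum_iw_if(x_i')=\frac{1+2\varepsilon_I}N\sum_i\big(f(x'_i)\wedge t\big)-2\varepsilon_It.$$
The test function $F=\tilde f^k_{h+1}\wedge\lceil t\rceil_\Lambda$ satisfies $f\wedge t\le F\le\gamma(f\wedge t)+1/T$. By (4), $P_{x_i,a}(f\wedge t)\le P_{x,a}f+\varepsilon_It/2$. Therefore
$$\begin{aligned}\sum_iw_if(x_i')&\le\gamma^3\big(P_{x,a}f+\varepsilon_It/2\big)-2\varepsilon_It+C(\xi_b+1/T)\\&\le\gamma^3P_{x,a}f+C(\xi_b+1/T),\end{aligned}$$
because $\gamma^3\le4$.

Along the segment from $U_{h+1}$ to $V^k_{h+1}$, the derivative of $\Psi_w$ in its $i$th target is at most $e^{\varepsilon(H+2)}w_i\le\gamma w_i$. Hence
$$\Psi_w(V^k_{h+1})\le\Psi_w(U_{h+1})+\gamma^4P_{x,a}f^k_{h+1}+C(\xi_b+1/T).\tag{11}$$

*Step 4: summation.* Put $\Gamma_h^k=V_h^k-V_h^{\pi_k}+\zeta$. On the good event, $\Gamma_1^k\ge V_1^*-V_1^{\pi_k}$. Moreover $\Gamma^k_{h}-f^k_{h}=U_{h}+\zeta-V^{\pi_k}_{h}\ge0$.

Suppose that $(x,a)$ is played at step $h$ of episode $k$, and that the batch $b$ in use has size $N_b\ge H$. On the good event, (9) and (11) give
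$$\Gamma_h^k(x)\le\gamma^4P_{x,a}\Gamma^k_{h+1}+e_{k,h},\tag{12}$$
$$e_{k,h}=C\Big(\beta_h(x)+\varepsilon\mathrm{Var}_{x,a}V^*_{h+1}+\frac\iota{\varepsilon N_b}+\xi_b+\frac1T\Big).$$
At all other steps, and everywhere off the good event, (12) holds with $e_{k,h}=CH$.

At most $5HnA$ steps use no batch or a batch smaller than $H$. A batch with $N_b\ge H$ is used in at most $2N_b+H\le3N_b$ steps. The good event fails with probability at most $2/T$.

The functions $\Gamma_h^k$ are fixed at the start of episode $k$, and $\Gamma^k_{H+1}=\zeta$. Take expectations in (12) and iterate, using $\gamma^{4H}\le e^4$. With Lemma 3 and (10), we obtain
$$\mathbb E\,\mathrm{Regret}(K)\le C\Big(K\zeta+\varepsilon B\ln(2B)\big(T+\mathbb E\,\mathrm{Regret}(K)\big)+nA\iota^2\big(\varepsilon^{-1}+H^4\big)\Big).$$
By (2), the regret term on the right can be absorbed, and $H^4\le1/\varepsilon$. By (8), what remains is at most $C\varepsilon BT\iota^2\ln(2B)\le C\mathcal R\ln^3T$. ∎

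## VI. Lower Bounds

**Theorem 3.** Assume (2). For every learning algorithm there are an MDP satisfying Assumptions 1 and 2 and a law of the initial states such that
$$\mathbb E\,\mathrm{Regret}(K)\ge c\,\mathcal R.$$
This holds even if the rewards are deterministic and known, and the algorithm may change its policy within an episode.

### A. The Hard MDPs

We place many small bandit problems in a box $X$, as in nonparametric bandits [17]. The first construction embeds the two-state example of [16] in the cube. The second adds a third level of value, which allows a much thicker box in the face case.

Let $\delta=1/B$ and $y=(1,\dots,1)$. Let $\nu$ be the uniform law on distinct points $x^1,\dots,x^m\in X$, to be chosen below. Every episode starts from $\nu$. Rewards do not depend on the action.

**Two levels.** Let $t=\max\{\sigma,\delta\}/2$. Take $X=[0,t]^d$ in the corner case and $X=[0,1]^{d-1}\times[0,t]$ in the face case. The reward is $(1/2-|x-y|)_+$. All actions are called *ordinary*. Each moves to $y$ with probability
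$$f(x)=\max\{\delta,\ 1-\delta-\lambda|x-y|^\alpha\},$$
and otherwise to a sample from $\nu$. On $X$ we have $|x-y|\ge1-t\ge1/2$, and $\lambda(1-t)\ge1-2\delta$. So on $X$ the reward is $0$ and $f=\delta$, while $f(y)=1-\delta$.

**Three levels.** We use this construction instead in the face case when $B>25$ and $\sigma<B^{-1/2}$. Let $t=1/(5\sqrt B)$, so that $\delta\le t\le1/25$. Let $z=(0,1,\dots,1)$ and $X=[0,1]^{d-1}\times[0,t]$. Then $|y-z|=1$, and $X$ is at distance at least $1-t$ from both $y$ and $z$. The reward is
$$\max\big\{1/2-|x-y|,\ \min\{1/8,|x-z|\}\big\},$$
which equals $1/2$ at $y$, $1/8$ on $X$ and $0$ at $z$. Let $u(x)$ be $|x-z|$ clipped to $[t,1-t]$.

- Actions $1,\dots,A-1$ are *ordinary*. They move to $y$, to a sample from $\nu$, or to $z$, with respective probabilities $\delta$, $(1-\delta)u(x)$ and $(1-\delta)(1-u(x))$.
- Action $A$ is *special*. It moves to $y$ with probability $(1-\delta)(1-|x-y|)$, and otherwise to $z$.

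Call the resulting MDP $M_0$. In every case $X$ has volume at least $cv$ and sides at least $1/(2H)$. The set $O$ of ordinary actions has size at least $\max\{2,A/2\}$.

**Perturbations.** Let $0<\eta\le c_2H^{-2}$, where $c_2\le10^{-3}$ is small. We require the balls of radius $(\eta/\lambda)^{1/\alpha}\le 2\eta$ around the points $x^i$ to be disjoint and contained in $X$. A grid in $X$ provides
$$m\ge cv(L/\eta)^{d/\alpha}\tag{13}$$
such points, and we may also use fewer. For $\theta\in(O\cup\{0\})^m$ and $a\in O$, let
$$\psi_a(x)=\max_{i:\,\theta_i=a}\big(\eta-\lambda|x-x^i|^\alpha\big)_+,$$
with an empty maximum equal to zero. The MDP $M_\theta$ is obtained from $M_0$ by moving probability $\psi_a(x)$ from $\nu$ to $y$ under action $a$.

**Lemma 4.** Every $M_\theta$ satisfies Assumptions 1 and 2. If $\theta\in O^m$ and $h\le H/2$, then in $M_\theta$:

(a) $\Delta_h(x^i,a)\ge\eta B/12$ for all $a\ne\theta_i$;

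(b) any strategy with expected regret $\rho$ in an episode has $\mathbb P(x_h\in X)\ge1/10-8\rho$.

*Proof. Regularity.* The rewards are $1$-Lipschitz, which gives Assumption 1. Each transition law is a mixture of at most three fixed, mutually singular laws. The total variation distance between two such mixtures is the largest change in a weight. So it suffices to show that every weight is $\alpha$-Hölder with constant $\lambda$.

This holds for $\psi_a$, and it holds for the weights of $M_0$ because $1-\delta\le\lambda$. The function $\psi_a$ vanishes off $X$. So with two levels, the new weight of $y$ is $\max\{f,\delta+\psi_a\}$. With three levels, the new weights of $y$ and $\nu$ are $\delta+\psi_a$ and $\min\{(1-\delta)u,\ (1-\delta)(1-t)-\psi_a\}$. Maxima and minima preserve the Hölder constant.

*The MDP $M_0$.* Call an action *correct* if it is ordinary, except that with three levels only the special action is correct at $y$. We show that in $M_0$, on the reachable states and for $h\le H/2$:

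1. $V^*_{h+1}(y)-V^*_{h+1}(x)\ge B/11$ for $x\in X$;
2. every incorrect action has $\Delta_h\ge1/8$;
3. under correct play, $\mathbb P(x_h\in X)\ge1/8$.

For $0<\chi\le1$, the sum $\sum_{i=0}^{j-1}(1-\chi)^i$ lies between $0.6\min\{j,1/\chi\}$ and $\min\{j,1/\chi\}$. Put $\Sigma_h=\sum_{i=0}^{H-h}(1-2\delta)^i$. Then $\Sigma_{h+1}\ge0.3B$ for $h\le H/2$. Under correct play the indicator of $\{x_h=y\}$ starts at $0$ and flips with probability $\delta\le1/2$ at each step. So $\mathbb P(x_h=y)\le1/2$.

With two levels, the difference in item 1 equals $\Sigma_{h+1}/2$, and there are no incorrect actions. All three items follow.

With three levels, let $D_h$ and $E_h$ be the values of correct play on $X$ and at $y$, each minus the value at $z$. They vanish at step $H+1$ and satisfy
$$D_h=\tfrac18+(1-\delta)(1-2t)D_{h+1},\qquad E_h=\tfrac12+(1-2\delta)E_{h+1}-(1-\delta)tD_{h+1}.$$
We have $1-3t\le(1-\delta)(1-2t)\le1-2t\le1-2\delta$. With $j=H-h+1$, this gives
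$$\tfrac1{16}\min\big\{j,\tfrac1{3t}\big\}\le D_h\le\min\big\{\tfrac18\Sigma_h,\tfrac1{16t}\big\},\qquad \tfrac7{16}\Sigma_h\le E_h\le\tfrac12\Sigma_h.$$
Since $B=1/(25t^2)$, we also get $tE_h\le\min\{j/50,\,1/(100t)\}\le D_h/2$.

Write $D=D_{h+1}$ and $E=E_{h+1}$. The advantage of a correct action over an incorrect one at step $h$ is at least
$$(1-2\delta)E-D\ \text{ at }y,\qquad \delta E+D/2-tE\ \text{ on }X,\qquad \delta E\ \text{ at }z.$$
All three are at least $\delta E\ge0$. So correct play satisfies the Bellman equation on these states and is optimal. For $h\le H/2$ we have $\delta E\ge\frac7{16}\cdot0.3>\frac18$ and $E-D\ge\frac5{16}\cdot0.3B>B/11$. This proves items 1 and 2.

Finally, $o_h=\mathbb P(x_h\in X)$ satisfies $o_1=1$ and $o_{h+1}\ge(1-\delta)((1-2t)o_h+t/2)$. Since $(1-\delta)(1+2t)\ge1$, induction gives item 3.

*Passing to $M_\theta$.* Under any strategy, the law of an episode changes by at most $\eta H$ in total variation. All values therefore change by at most $\eta H^2\le10^{-3}$.

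By item 1, the action $\theta_i$ beats every other ordinary action at $x^i$ by at least $\eta(B/11-0.002)\ge\eta B/12$. By item 2, the special action has gap at least $1/8-0.002$ there. This proves (a).

The strategy in (b) has regret at most $\rho+0.002$ in $M_0$. By item 2, in $M_0$ it plays an incorrect action during the first $H/2$ steps with probability at most $8(\rho+0.002)$. By item 3, in $M_\theta$ we get $\mathbb P(x_h\in X)\ge1/8-8(\rho+0.002)-0.001$. This proves (b). ∎

### B. Proof of Theorem 3

We use the change of measure of [18] at each point $x^i$. Take $\eta=c_3\varepsilon_T$ with $c_3$ small, and take $m$ as in (13). Draw $\theta$ uniformly from $O^m$, and let a bar denote the average over $\theta$. By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $\mathbb P_\theta$ be the law of the whole interaction in $M_\theta$. Let $\rho_k$ be the expected regret in episode $k$, averaged over $\theta$.

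Fix $i$, and let $\theta'$ be $\theta$ with its $i$th entry replaced by $0$. On reachable states, $M_{\theta'}$ and $M_\theta$ differ only at $(x^i,\theta_i)$. There the unperturbed weight of $y$ is $\delta$, and that of $\nu$ is at least $1/2$. Bounding relative entropy by the $\chi^2$ divergence, one such transition contributes at most $\eta^2(B+4)\le3B\eta^2$. Hence
$$\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)\le3B\eta^2\,\mathbb E_{\theta'}N(x^i,\theta_i),$$
where $N(x^i,a)$ counts the uses of $a$ at $x^i$.

Each step is at $x^i$ with probability at most $1/m$, so $\sum_a\mathbb E_{\theta'}N(x^i,a)\le T/m$. The law $\mathbb P_{\theta'}$ does not depend on $\theta_i$. Pinsker's and Jensen's inequalities, with (1) and (13), now give
$$\overline{\mathrm{TV}(\mathbb P_{\theta'},\mathbb P_\theta)}\le\sqrt{\frac{3B\eta^2T}{mA}}\le Cc_3^{1+d/(2\alpha)}\le\frac1{100}.$$

Fix $k$ and $h\le H/2$, and let $\mathcal E=\{x_{k,h}\in X\}$. Let $\hat a_i$ be the action the algorithm would take if $x_{k,h}$ were $x^i$. It is a function of the earlier history. Using the last display twice, $|O|\ge2$, and Lemma 4(b) conditionally on the earlier episodes,
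$$\overline{\mathbb P_\theta(\mathcal E,\ \hat a_i\ne\theta_i)}\ge\tfrac12\overline{\mathbb P_{\theta'}(\mathcal E)}-\tfrac1{100}\ge\tfrac12\overline{\mathbb P_\theta(\mathcal E)}-\tfrac3{200}\ge\tfrac7{200}-4\rho_k.$$
Given the earlier history and $\mathcal E$, the state $x_{k,h}$ has law $\nu$. Lemma 4(a) therefore yields
$$\rho_k\ge\lfloor H/2\rfloor\,\frac{\eta B}{12}\Big(\frac7{200}-4\rho_k\Big).$$
Since $\eta BH\le1$, this implies $\rho_k\ge c\eta BH$. Summing over $k$, some $\theta$ has expected regret at least $c\eta BT\ge c'\mathcal R$. ∎

**Corollary 1.** Under (2), the minimax expected regret lies between $c\mathcal R$ and $C\mathcal R\ln^3T$, whether or not the rewards are known. Substituting $B$ and $v$ in (1) gives the table in Section I. For $d=\alpha=1$ and $1\le L\le4$,
$$\mathcal R\asymp A^{1/3}T^{2/3}\times\begin{cases}\min\{H,\,1/(2-L)\}^{1/3},&L\le2,\\[2pt] \big(H+(L-2)H^2\big)^{1/3},&L\ge2.\end{cases}$$

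**Remark 1.** The exponent $2/3$ of $T$ in [1, Theorem 2] is thus correct for all algorithms, but the factor $\sqrt{HA}$ stated there cannot hold in general. Algorithm 1 discretizes, and at $L=2$ its regret is $O((HA)^{1/3}T^{2/3}\ln^3T)$. For fixed $L>2$, the true power of the horizon is the larger one, $H^{2/3}$.

**Remark 2.** Equivalent norms can have different critical exponents. For Lipschitz problems on the square with $L=2$, we have $\mathcal R\asymp H^{1/4}A^{1/4}T^{3/4}$ in the Euclidean norm and $\mathcal R\asymp H^{5/8}A^{1/4}T^{3/4}$ in the maximum norm.

### C. The Discretization Error

**Theorem 4.** Let $n$ be large enough in terms of $H$ and $L$. Every partition $\mathcal P$ into at most $n$ cells has
$$\mathrm{Err}(\mathcal P)\ge cLBH\,(v/n)^{\alpha/d}.$$
The uniform grid of $n$ cubes has error at least $cLBH\,n^{-\alpha/d}$.

*Proof.* For a general partition, take $\eta=cL(v/n)^{\alpha/d}$ with $c$ so small that (13) gives more than $n$ points. Two of them share a cell. For the uniform grid, some cube lies inside $X$. It contains two disjoint balls of the required radius when $\eta=cLn^{-\alpha/d}$. In both cases $\eta\le c_2H^{-2}$ for large $n$.

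Keep only these two points, and take $\theta=(1,2)$. At every step, a policy that is constant on cells misses $\theta_i$ at one of the two points. By Lemma 4, its loss $\rho$ satisfies
$$\rho\ge\lfloor H/2\rfloor\,\frac{\eta B}{24}\Big(\frac1{10}-8\rho\Big).$$
Hence $\rho\ge c\eta BH$. ∎

**Remark 3.** Lemma 1 of [1] bounds the total discretization error of the uniform grid on $[0,1]$ by $5Ln^{-\alpha}T$. For the optimal policy of the aggregated MDP, that error equals the policy's total loss. By Theorem 4 the loss can be $cBLn^{-\alpha}T$, so the lemma needs a further factor $B$, which is $H$ when $L\ge2$. For $L=2$ and $\alpha=1$, Theorem 1 recovers the order claimed in [1], up to $\ln^2(2H)$, on the graded mesh. For fixed $L>2$ no fixed partition does.

## VII. Conclusion

We have determined, up to logarithmic factors, the minimax regret and the best discretization error for finite-horizon Hölder MDPs on the cube. Both undergo a phase transition at $L=2$. There the power of $H$ depends on the geometry of the cube, and a mesh graded towards the corners or the faces attains it.

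The regret bounds require $T$ to exceed a polynomial in $H$, $L$ and $A$, and they differ by a factor $\ln^3T$. The three-level construction uses a third action, so the critical exponent for the maximum norm with $d\ge2$ and $A=2$ remains open. So does the critical exponent for curved state spaces such as the Euclidean ball, where every boundary point is an endpoint of a diameter.
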